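\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf A short proof of the Feldman--Graczyk theorem}
\centerline{\bf on Rukhin's functional equation}

\vskip 1 cm

\centerline{\parbox{125mm}{\small
Let $\mu$ be a probability distribution on a second countable locally compact
Abelian group $X$ which has no subgroup topologically isomorphic to the circle.
Suppose that $\widehat\mu$ has no zeros and that, for some $n\ge 3$,
$$
\prod_{j=1}^{n}\widehat\mu(y_j+y)=\prod_{j=1}^{n}\widehat\mu(y_j-y)
$$
for all characters $y,y_1,\dots,y_n$ with $y_1+\dots+y_n=0$. Feldman and Graczyk
proved that $\mu$ is then a Gaussian distribution convolved with a distribution
on $\{x\in X:2x=0\}$. We give a short self-contained proof. It uses no theorem of
Cram\'er type, no structure theorem for locally compact Abelian groups, and no
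measures on infinite-dimensional linear spaces.}}

\vskip 1 cm

The purpose of this note is to give an elementary proof of the main theorem of
Feldman and Graczyk \cite{FG}, which solves a functional equation coming from the
estimation of a shift parameter on a group.

Throughout, $X$ is a second countable locally compact Abelian group and $Y$ is its
character group, which is second countable as well. We write $(x,y)$ for the
pairing of $x\in X$ with $y\in Y$, $\mathbb{T}$ for the circle group, and
$X_{(2)}=\{x\in X:2x=0\}$. The set of probability distributions on $X$ is
${\rm M}^1(X)$, and $\widehat\mu(y)=\int_X(x,y)\,d\mu(x)$ is the characteristic
function of $\mu\in{\rm M}^1(X)$. By Bochner's theorem, the characteristic
functions are exactly the continuous positive definite functions on $Y$ which equal
$1$ at zero. The class $\Gamma(X)$ of Gaussian distributions consists of those
$\gamma\in{\rm M}^1(X)$ for which
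\begin{equation}\label{gauss}
\widehat\gamma(y)=(x,y)e^{-\varphi(y)}
\end{equation}
with some $x\in X$ and some continuous $\varphi\ge0$ such that
\begin{equation}\label{par}
\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v),\quad u,v\in Y.
\end{equation}

Let $x_1,\dots,x_n$ be a sample from the shift of $\mu$ by an unknown
$\theta\in X$. Rukhin \cite{Ru} (see also \cite[\S 7.10]{KLR}) asked when
$x_1+\dots+x_n$ is optimal among the equivariant estimates of $n\theta$. This led
him to the equation
\begin{equation}\label{eq}
\prod_{j=1}^{n}\widehat\mu(y_j+y)=\prod_{j=1}^{n}\widehat\mu(y_j-y),
\quad y,y_1,\dots,y_n\in Y,\quad \sum_{j=1}^n y_j=0,
\end{equation}
together with the condition $\widehat\mu^{\,n}>0$. He showed that these force
$\mu\in\Gamma(X)$ if $n\ge3$ and $X_{(2)}=\{0\}$. Theorem 1 below, due to Feldman
and Graczyk, extends this result.

Their proof passes to $|\widehat\mu|^2$, derives a third order difference equation
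for its logarithm, and then appeals to \cite[Prop.~1]{Fe10}, where most of the work
lies. A recent account of the passage from that difference equation to the
decomposition of $\mu$ is contained in \cite[\S 2]{Fe24}. The difference equation
is solved first, and a Gaussian factor is divided out. To prove that the quotient
is positive definite, one passes to factor groups of $X$, shows by the structure
theorem and the Baer--Fomin theorem that they contain no circle, and represents
Gaussian distributions on them as injective images of Gaussian distributions on
$\mathbb{R}^m$ or $\mathbb{R}^{\aleph_0}$ (see \cite{Fe78}). Finally, a
decomposition theorem of Cram\'er type \cite[Lemma~2.8]{Fe24} leads back from
$|\widehat\mu|^2$ to $\widehat\mu$.

We keep Feldman's plan of dividing out a Gaussian factor, but apply it to
$\widehat\mu$ itself, so that nothing has to be recovered at the end. The factor
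is simply $|\widehat\mu(2y)|^{1/4}$, and the quotient is constant on the cosets of
$4nY$. If $X$ contains no circle, the factor comes arbitrarily close to $1$ on each
of these cosets, and so the quotient inherits positive definiteness from
$\widehat\mu$. Apart from Bochner's theorem, Pontryagin duality and basic Hilbert
space geometry, we need two textbook facts: a discrete subgroup of $\mathbb{R}^d$
is finitely generated, and a finitely generated torsion-free Abelian group is free.

\bigskip

{\bf Theorem 1} (\cite[Theorem 1]{FG}). {\it Suppose that no subgroup of the second
countable locally compact Abelian group $X$ is topologically isomorphic to
$\mathbb{T}$. If $\mu\in{\rm M}^1(X)$ and $\widehat\mu$ is a nowhere vanishing
solution of $(\ref{eq})$ for some $n\ge3$, then $\mu=\gamma*\pi$ with
$\gamma\in\Gamma(X)$ and $\pi\in{\rm M}^1(X_{(2)})$.}

\bigskip

{\bf Proof}. Put $q_y(u)=\widehat\mu(u+y)/\widehat\mu(u-y)$. Equation (\ref{eq})
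says that $\prod_j q_y(y_j)=1$ whenever $\sum_j y_j=0$. Comparing the $n$-tuples
$(u,v,-u-v,0,\dots,0)$ and $(u+v,0,-u-v,0,\dots,0)$, we obtain
\begin{equation}\label{mult}
q_y(u)q_y(v)=q_y(u+v)q_y(0),\quad u,v,y\in Y.
\end{equation}
Since $\widehat\mu(-y)=\overline{\widehat\mu(y)}$, we have $|q_y(0)|=1$, and
(\ref{eq}) with all $y_j=0$ shows that $\widehat\mu^{\,n}$ is real. Hence
\begin{equation}\label{pos}
q_y(u)^{2n}>0,\quad u,y\in Y.
\end{equation}

The function $\Phi(u,y)=-\frac14\ln|q_y(u)|$ is additive in $u$ by (\ref{mult}),
and it is symmetric because $|\widehat\mu|$ is even. Therefore the continuous
nonnegative function
$$
\varphi(y)=\Phi(y,y)=-\tfrac14\ln|\widehat\mu(2y)|
$$
satisfies (\ref{par}), and $\varphi(u+y)-\varphi(u-y)=4\Phi(u,y)$. For
$g(y)=\widehat\mu(y)e^{\varphi(y)}$ the last identity gives
\begin{equation}\label{ratio}
\frac{g(u+y)}{g(u-y)}=\frac{q_y(u)}{|q_y(u)|},\quad u,y\in Y.
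\end{equation}
Replace $u$ by $u+ky$ in (\ref{ratio}) and multiply over the $2n$ odd integers $k$
with $|k|<2n$. The left-hand sides telescope to $g(u+2ny)/g(u-2ny)$. By
(\ref{mult}) we have $q_y(u+ky)q_y(u-ky)=q_y(u)^2$, so the product of the
right-hand sides is $q_y(u)^{2n}/|q_y(u)|^{2n}$, which is $1$ by (\ref{pos}). Thus
\begin{equation}\label{per}
g(u+4ny)=g(u),\quad u,y\in Y.
\end{equation}

The sum $\sum_{i,j}c_ic_j\Phi(u_i,u_j)$, where $u_j\in Y$, equals
$\varphi(\sum_jc_ju_j)\ge0$ for integer $c_j$. It is then nonnegative for rational,
and hence for real, $c_j$. So $\Phi$ defines a positive semidefinite scalar product
on the formal real linear combinations of elements of $Y$. Factoring out the null
vectors and completing, we get a real Hilbert space $H$ and a map $A:Y\to H$ with
$\langle Au,Av\rangle=\Phi(u,v)$. This map is additive because $\Phi$ is
biadditive, and continuous because $\|Ay\|^2=\varphi(y)$. The function
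$e^{-\|h\|^2}$ is positive definite on every Euclidean space, so $e^{-\varphi}$ is
positive definite on $Y$, and (\ref{gauss}) defines a Gaussian distribution for
every $x\in X$.

The absence of circles in $X$ is used only through the next lemma.

\bigskip

{\bf Lemma 1}. {\it Let $X$ be as in Theorem $1$, and let $A$ be a continuous
homomorphism of $Y$ into a real Hilbert space $H$. Then the closure $G$ of $A(Y)$
is a linear subspace of $H$.}

\bigskip

{\bf Proof}. The set $V=\{h\in H:\mathbb{R}h\subset G\}$ is a closed linear
subspace, and the closed subgroup $D=G\cap V^\perp$ contains no line. Let $P$ be
the orthogonal projection onto $V^\perp$. Since $V\subset G$, the group $C=PA(Y)$
lies in $D$. It suffices to show that $C=\{0\}$, for then $G=V$.

First we check that a second countable locally compact Abelian group $L$ admitting
a continuous injective homomorphism $a:L\to D$ is discrete. If it is not, take a
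compact neighbourhood $U$ of zero and nonzero $z_k\in U$ with $z_k\to0$. The set
$a(U)$ is bounded and $a(z_k)\ne0$, so there is a least positive integer $m_k$ with
$m_kz_k\notin U$. Then $m_kz_k\in(U+U)\setminus U$, and along a subsequence
$m_kz_k\to z\ne0$. For each real $t$ we have
$$
\bigl\|\lfloor tm_k\rfloor a(z_k)-t\,a(m_kz_k)\bigr\|\le\|a(z_k)\|\to0,
$$
whence $t\,a(z)\in D$. So $D$ contains a line, which is impossible.

Taking $L=Y/{\rm Ker}\,PA$, we see that ${\rm Ker}\,PA$ is open and $C$ is
countable. Suppose that $C=\{h_1,h_2,\dots\}$ with $h_1\ne0$. Let $E_k$ be the
linear span of $h_1,\dots,h_k$, and let $C_k=C\cap E_k$. Taking $L=D\cap E_k$, we
see that $C_k$ is discrete in $E_k$. So it is finitely generated, and
$C_1\cong\mathbb{Z}$. The finitely generated group $C_{k+1}/C_k$ embeds in
$E_{k+1}/E_k$, so it is torsion-free and hence free. Therefore $C_k$ is a direct
summand of $C_{k+1}$, and an isomorphism $C_1\to\mathbb{Z}$ extends step by step to
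a homomorphism $C\to\mathbb{Z}$. Its composition with $PA$ is a surjective
homomorphism $\chi:Y\to\mathbb{Z}$ with open kernel. By duality, assigning to
$w\in\mathbb{T}$ the character $y\mapsto w^{\chi(y)}$ of $Y$ gives a continuous
injective homomorphism $\mathbb{T}\to X$. As $\mathbb{T}$ is compact, this is a
topological embedding, contrary to the assumption. The lemma follows.

\bigskip

We return to Theorem 1 and show that $g$ is positive definite. Let
$u_1,\dots,u_r\in Y$. By Lemma 1, the vectors $\frac1{4n}Au_j$ lie in the closure
of $A(Y)$. Hence there are $u_j^{(k)}\in u_j+4nY$ with $Au_j^{(k)}\to0$ as
$k\to\infty$. By (\ref{per}),
$$
\widehat\mu\bigl(u_i^{(k)}-u_j^{(k)}\bigr)
=g(u_i-u_j)\exp\bigl\{-\|Au_i^{(k)}-Au_j^{(k)}\|^2\bigr\}
\longrightarrow g(u_i-u_j).
$$
The matrix $\bigl(g(u_i-u_j)\bigr)$ is thus a limit of positive semidefinite
matrices, as required. Since $g$ is continuous and $g(0)=1$, we have
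$g=\widehat\lambda$ for some $\lambda\in{\rm M}^1(X)$.

Finally, (\ref{ratio}) with $u=y$ gives $|\widehat\lambda(2y)|=1$. So for each
$y\in Y$ the function $t\mapsto(2t,y)$ is constant on the support of $\lambda$.
Characters separate points, and therefore this support lies in a single coset
$x+X_{(2)}$. Let $\pi\in{\rm M}^1(X_{(2)})$ be the shift of $\lambda$ by $-x$. Then
$\widehat\mu(y)=(x,y)e^{-\varphi(y)}\widehat\pi(y)$, that is, $\mu=\gamma*\pi$ with
$\gamma$ given by (\ref{gauss}). This proves Theorem 1.

\bigskip

{\bf Remark 1}. Lemma 1 is a dual counterpart of the injectivity in Feldman's
representation of Gaussian distributions (\cite{Fe78}, \cite[Lemma~2.7]{Fe24}), and
the ingredients of its proof are classical. Splitting off the largest linear
subspace, and producing a line from multiples of small elements, come from the
description of the closed subgroups of $\mathbb{R}^d$ \cite[Ch.~VII, \S 1]{Bo}; see
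\cite{Ba} for subgroups of infinite-dimensional spaces. The chain of direct
summands is the one used to prove Pontryagin's criterion for a countable group to
be free \cite[\S 19]{Fu}.

\bigskip

{\bf Remark 2}. The assumption on $X$ cannot be dropped. The example in
\cite[Remark~2]{FG}, which goes back to \cite{Ru}, is a distribution on
$\mathbb{T}$ with $\widehat\mu(m)=e^{-m^2}$ for even $m$ and
$\widehat\mu(m)=e^{-m^2+\varepsilon}$ for odd $m$, where $\varepsilon>0$ is small.
In our notation $A$ is the inclusion $\mathbb{Z}\subset\mathbb{R}$, for which the
conclusion of Lemma 1 fails. Here $g(1)=e^\varepsilon>g(0)$, so $g$ is not positive
definite.

\bigskip

The part of the proof that precedes Lemma 1 is valid also when $X$ contains
circles. It yields the second theorem of \cite{FG} in a few lines, independently of
Theorem 1. We state explicitly the condition $n\ge3$, which is tacit in
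\cite[Theorem~2]{FG}; for $n=1$ equation (\ref{eq}) says only that $\widehat\mu$ is
real.

\bigskip

{\bf Theorem 2} (\cite[Theorem 2]{FG}). {\it Let $X$ be a second countable locally
compact Abelian group with finite $X_{(2)}$, and let $n\ge3$ be odd. If
$\mu\in{\rm M}^1(X)$, $\widehat\mu$ is a solution of $(\ref{eq})$ and
$\widehat\mu^{\,n}>0$, then $\mu=\gamma*\pi$ with $\gamma\in\Gamma(X)$ and a signed
measure $\pi$ on $X_{(2)}$.}

\bigskip

{\bf Proof}. Define $q_y$, $\varphi$ and $g$ as above, and let
$l=\widehat\mu/|\widehat\mu|$. Then $l^n=1$, $l(-y)=1/l(y)$ and
$q_y(u)/|q_y(u)|=l(y+u)l(y-u)$. So (\ref{mult}) with $v=-u$ gives
$$
l(y+u)^2\,l(y-u)^2=l(y)^4.
$$
As in the proof of \cite[Theorem~3.1]{Fe21}, we exchange $u$ and $y$ and multiply
the two identities. The result is $l(u+y)^4=l(u)^4l(y)^4$. Since $n$ is odd, $l$ is
a power of $l^4$, and hence $l(y)=(x,y)$ for some $x\in X$.

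By (\ref{ratio}), the continuous function $|g|$ is constant on the cosets of
$\overline{2Y}$. The group $Y/\overline{2Y}$ is dual to the finite group $X_{(2)}$,
whose characters take only the values $\pm1$. Fourier inversion on $X_{(2)}$
therefore gives a real signed measure $\pi$ with $\widehat\pi=|g|$. Thus
$\widehat\mu(y)=(x,y)e^{-\varphi(y)}\widehat\pi(y)$, which proves Theorem 2.

\begin{thebibliography}{99}

\bibitem{FG} G.M. Feldman, P. Graczyk. On a functional equation appearing in
characterization of distributions by the optimality of an estimate.
arXiv:1309.6770, 2013.

\bibitem{Ru} A.L. Rukhin. Certain statistical and probability problems on groups.
Proc. Steklov Inst. Math., 1970, Vol. 111.

\bibitem{KLR} A.M. Kagan, Yu.V. Linnik, C.R. Rao. Characterization problems in
mathematical statistics. Wiley, New York, 1973.

\bibitem{Fe10} G.M. Feldman. The Heyde theorem for locally compact Abelian groups.
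J. Funct. Anal., 2010, Vol. 258, No 12, p. 3977--3987.

\bibitem{Fe24} G.M. Feldman. Heyde theorem for locally compact Abelian groups
containing no subgroups topologically isomorphic to the 2-dimensional torus.
arXiv:2405.02789, 2024.

\bibitem{Fe78} G.M. Feldman. On Gaussian distributions on locally compact Abelian
groups. Teor. Veroyatnost. i Primenen., 1978, Vol. 23, No 3, p. 548--563.

\bibitem{Bo} N. Bourbaki. General topology, Chapters 5--10. Springer, Berlin, 1989.

\bibitem{Ba} W. Banaszczyk. Additive subgroups of topological vector spaces.
Lecture Notes in Math., Vol. 1466, Springer, Berlin, 1991.

\bibitem{Fu} L. Fuchs. Infinite Abelian groups, Vol. I. Academic Press, New York,
1970.

\bibitem{Fe21} G.M. Feldman. Solution of the Kac--Bernstein functional equation on
Abelian groups in the class of positive functions. arXiv:2102.01592, 2021.

\end{thebibliography}

\end{document}
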